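# Inequality Constraints Force Linearly Many Sweeps in Exact Recursive Dynamics Algorithms based on Gauss' Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive solvers of Sathya, Bruyninckx, Decré and Pipeleers compute the dynamics of a kinematic tree with $n$ joints and $m$ hard or soft equality constraints in three sweeps and $O(n+m)$ operations. We show that no such recursion exists for inequality constraints. The example is a straight planar chain of $n\ge 4m$ identical rods with $m$ joint limits or $m$ frictionless contacts, either hard or relaxed by a sufficiently stiff penalty. Every exact deterministic algorithm with bounded running time that passes data only between neighbouring links must, on some input, pass $\Omega(m)$ real numbers through each of $n/4$ joints. It therefore needs $\Omega(m)$ constant-size sweeps and $\Omega(nm)$ transfers, even if semialgebraic computation within a link and the broadcasting of active sets are free. Both bounds are attained in this model. We also prove a finite-precision counterpart for a second chain, with hard bounds on the accelerations of every link. Once this chain has order $B\log^4(1/\delta)$ links, accuracy $\delta$ requires $\Omega(\log(1/\delta)/\log B)$ sweeps of $B\ge\log(1/\delta)$ bits, also for randomized algorithms.

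## I. Introduction

Recursive dynamics algorithms are fast because a subtree can be summarized by a few numbers at the joint that supports it. Sathya et al. [1] derive such summaries by treating Gauss' principle as a linear quadratic regulator (LQR) problem. Their extensions of the Popov–Vereshchagin (PV) solver, PV-early and PV-soft, pass a bounded amount of data through each joint, however many equality constraints there are. The resulting $O(n+m)$ cost has the order of the input size.

What remains to be improved is the class of constraints. Contacts and joint limits are inequalities, and [1] lists unilateral contact as future work. The problem stays strictly convex and keeps its LQR structure, so one might hope that a few more sweeps would suffice. This paper shows that an exact recursion can do no better, up to a constant factor, than to carry all the constraint data to one link.

### A. Related work

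Later work on the PV solver has given an optimal $O(n+m^2)$ algorithm for the Delassus matrix [2], and proximal solvers for singular constraints and closed loops [3], [4]. Inequalities are usually handled by an outer iteration, such as pivoting [5] or an interior-point method with one Riccati recursion per step [6]. The exact cost-to-go is piecewise quadratic and can have many pieces [7]. This alone does not bound the number of sweeps, because a solver need not transmit the cost-to-go. Baraff's NP-hardness result [8] requires friction.

Our bounds belong to communication complexity. Abelson [9] bounded the number of real messages by the rank of a mixed Hessian. Grigoriev [10] used infinitesimals to prove linear bounds for polynomial messages, for example for testing $x_i+y_i>0$ for all $i$. We also use separated scales. Our two half-chains, however, share a single variable, the solution is piecewise affine in the inputs, and two numbers certify it. The difficulty lies in finding those two numbers.

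The bit complexity of two-party convex minimization was introduced by Tsitsiklis and Luo [11]; see [12] for recent results. The round bounds in [13] rely on a high-dimensional shared variable. The closest result we know is due to Assadi, Karpov and Zhang [14], following Chan and Chen [15]. They show that a two-variable linear program with $m$ constraints needs $\Omega(m^{1/(2r)})$ bits in $r$ rounds. This forces at most logarithmically many rounds. Bounds along a line of processors were studied in the bit model by Dietzfelbinger [16].

Two of our ingredients are borrowed. Doubling a set of solutions with a few constraints is familiar from the Klee–Minty cube [17] and from reflection constructions [18], [19]. The information argument in Section VI adapts the analysis of pointer chasing [20], [21].

### B. Contributions

*1) A tight bound for exact solvers:* On a uniform chain with joint limits or frictionless contacts, exact propagation algorithms (Section II-C) need $\Theta(m)$ sweeps and $\Theta(nm)$ transfers (Theorem 1). The constraints are linearly independent, and the transfer schedule may depend on the data. To the best of our knowledge, this is the first bound of linear order for a convex problem whose halves share one variable.

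*2) Soft constraints:* The same theorem covers the soft Gauss principle whenever the compliance is below a constant that is independent of $n$ and $m$.

*3) Finite precision:* On a second, sufficiently long chain, sweeps of $B$ bits gain only $O(\log B)$ correct bits each in the worst case (Theorem 2). Here $B$ is at least the number of bits requested.

### C. Organization

Section II fixes the mechanical and computational models. Section III derives the hard inputs, and Section IV interprets them. Sections V and VI prove the two lower bounds. Sections VII and VIII give limitations and conclusions.

## II. Background

### A. Notation and Convention

We consider a planar floating chain of $n=2c$ links connected by revolute joints. Each link has unit length, unit mass, its centre of mass at its midpoint and rotational inertia $h$. The chain lies at rest along a line, without gravity. Link $i$ runs from pin $i-1$ to pin $i$, and pin $c$ is the *middle joint*. Axial motion decouples and is omitted. Vector inequalities are componentwise, and logarithms have base 2.

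**Table I: Notation**

| Symbol | Definition |
|---|---|
| $x_i$ | Transverse acceleration of pin $i$ |
| $y_i$ | Transverse force exerted on link $i$ at pin $i$ |
| $z_i=(x_i,y_i)$ | State at pin $i$, a column vector |
| $v_i=(x_{i-1}+x_i)/2$ | Linear acceleration of link $i$ |
| $\omega_i=x_i-x_{i-1}$ | Angular acceleration of link $i$ |
| $f_i,\ g_i$ | External force and moment on link $i$ |
| $J,\ k,\ \lambda$ | Constraint Jacobian, bounds and multipliers |
| $\Gamma$ | $\mathrm{diag}(1,-1)$ |

### B. Gauss' Principle

The accelerations solve

$$\min_x\ \sum_{i=1}^n\Big(\tfrac12v_i^2+\tfrac h2\omega_i^2-f_iv_i-g_i\omega_i\Big)\quad\text{subject to}\quad Jx\ge k.\tag{1}$$

The mechanism, including $J$, is fixed, and the inputs are $f$, $g$ and $k$. The soft version with compliance $R>0$ replaces the constraints by the penalty $\|\min(0,Jx-k)\|^2/(2R)$. We write $R=0$ for hard constraints.

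The optimality conditions are

$$v_i=y_i-y_{i-1}+\hat f_i,\qquad h\omega_i=\tfrac12(y_i+y_{i-1})+\hat g_i,\tag{2}$$

$$0\le\lambda\ \perp\ Jx-k+R\lambda\ge0,\tag{3}$$

with $y_0=y_n=0$. Here $\hat f_i$ and $\hat g_i$ include the constraint forces. By strict convexity, any $x$ that satisfies these conditions is the unique solution.

We call a transition $z\to z'$ across a group of links *admissible* if it extends to a solution of (2) and (3) on those links.

In our examples the right half mirrors the left half. We describe both from the free end towards the middle, and mark quantities of the right half with a bar. Suppose that admissible transitions lead from the zero state at the two free ends to states $z$ and $\bar z$ at the middle. Let an external force $\phi$ act at the middle pin. If

$$z-\Gamma\bar z=(0,\phi),\tag{4}$$

then the accelerations agree and the forces balance, so these transitions give the solution.

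### C. Propagation algorithms

A *propagation algorithm* is a finite computation tree with real registers, each of which belongs to one link. Every input starts at a link that it concerns. A node of the tree does one of the following:

1. It applies a definable function to registers of one link and stores the result there.
2. It branches on the sign of a register.
3. It *moves* a copy of a register across a joint to the neighbouring link.

"Definable" refers to a fixed o-minimal expansion of the real field, and may be read as "semialgebraic". This covers arithmetic, square roots, singular value decompositions and the exact solution of local quadratic programs. Some restriction is necessary, since interleaving digits would pack all inputs into one real number.

The tree may depend on the mechanism and may be arbitrarily deep. Branching is global, so all links learn pivots and active sets for free.

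The *traffic* of a joint is the number of moves across it. A *sweep* adds $O(1)$ to the traffic of each joint. PV-early and PV-soft are propagation algorithms with $O(1)$ traffic per joint.

We use the following standard facts [22].

- Definable subsets of $\mathbb R$ are finite unions of points and intervals.
- A definable set with empty interior is nowhere dense.
- A definable function on an open set is $C^1$ outside a nowhere dense set.
- For a definable map, the values whose fibres have dimension $d$ form a definable set $V$. The union of those fibres has dimension $d+\dim V$.

## III. Derivation of the hard inputs

### A. Problem formulation

Let the links be uniform rods, so that $h=1/12$. Solving (2) gives

$$z_i=Fz_{i-1}+\hat f_i\begin{bmatrix}3\\ 1/2\end{bmatrix}-\hat g_i\begin{bmatrix}6\\3\end{bmatrix},\qquad F=-\begin{bmatrix}2&6\\ 1/2&2\end{bmatrix},\qquad\det F=1.\tag{5}$$

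We use either of two *cells*, each with one constraint and no external load.

- A *limit cell* consists of two rods whose common joint obeys $\omega_{i+1}-\omega_i\ge k$. Then $\hat g_i=-\lambda$ and $\hat g_{i+1}=\lambda$.
- A *contact cell* is one rod with $v_i+\omega_i\ge k$. This describes a massless foot that extends the rod by half its length and touches a frictionless wall. Then $\hat f_i=\hat g_i=\lambda$.

By (5), a cell maps $z$ to $Ez-\lambda b$, and its constrained acceleration equals $\ell^Tz-\gamma\lambda$. The data are as follows.

| Cell | $E$ | $b$ | $\ell$ | $\gamma$ | $E^{-1}b$ | $Eb$ |
|---|---|---|---|---|---|---|
| Limit | $F^2$ | $(36,12)$ | $(12,36)$ | $48$ | $(-36,12)$ | $(540,156)$ |
| Contact | $F$ | $(3,\frac52)$ | $(-\frac72,-9)$ | $\frac92$ | $(9,-\frac72)$ | $(-21,-\frac{13}2)$ |

In both cases

$$\ell^TE^{-1}b=0,\qquad\det[\,Eb\ \ b\,]\ne0.\tag{6}$$

Let $m=4N$, let $n\ge4m$ be even, and let $0\le R<\gamma$. The *rod chain* has $m/2$ consecutive cells of the chosen type at each end and no other constraints. All constraints lie within the $m$ outermost links on each side.

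### B. Two admissible transitions

Two consecutive cells form a *switch*. Its input $p=(p_1,p_2)$ sets $k=-p_1$ in the outer cell and $k=-p_2$ in the inner cell.

**Lemma 1.** There are invertible matrices $A_0,A_1,G$, a bounded open box $P\subset\mathbb R^2$ and $\eta>0$ with the following property. For $t>0$, $p\in tP$ and $\|z\|\le t\eta$, both

$$z\to A_0z\qquad\text{and}\qquad z\to A_1z+Gp$$

are admissible for a switch.

*Proof.* Consider one cell with $k=-a$ and $\ell^Tz+a>0$. Condition (3) holds for $\lambda=0$. It also holds for $\lambda=(\ell^Tz+a)/(\gamma-R)$. The two transitions are

$$z\to Ez,\qquad z\to E_1z-\frac{a\,b}{\gamma-R},\qquad\text{where } E_1:=E-\frac{b\ell^T}{\gamma-R}.$$

By (6) and the matrix determinant lemma, $\det E_1=\det E=1$. Making the same choice in both cells gives

$$A_0=E^2,\qquad A_1=E_1^2,\qquad G=-\frac{[\,E_1b\ \ b\,]}{\gamma-R}.$$

The matrix $G$ is invertible by (6), because $E_1b-Eb$ is a multiple of $b$.

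At $z=0$, the required inequalities are $p_1>0$, $p_2>0$ and $p_2>p_1\ell^Tb/(\gamma-R)$. They can be met and are strict, so they persist on a small box $P$ and for $\|z\|\le\eta$. Scaling by $t$ preserves them. ∎

### C. Matching the two halves

Number the switches of each half $1,\dots,N$, from the middle outwards. For $\alpha,\bar\alpha\in P^N$ and $\varepsilon>0$, give switch $i$ the input $\varepsilon^i\alpha_i$ on the left and $\varepsilon^i\bar\alpha_i$ on the right.

Let $S\subset\{1,\dots,N\}$. Start from $z_0=0$, and take the second transition of Lemma 1 exactly at the switches in $S$. The state entering switch $i$ is $O(\varepsilon^{i+1})$, uniformly in $\alpha$ and $S$. All these transitions are therefore admissible for small $\varepsilon$. The state at the middle is $\sum_{i\in S}\varepsilon^iT_i\alpha_i$, where

$$T_i:=F^{\nu}A_{[1\in S]}\cdots A_{[i-1\in S]}\,G.$$

Here $\nu$ counts the unconstrained rods between the cells and the middle, and $[\cdot]$ is the indicator. Each $T_i$ is invertible and depends only on the elements of $S$ below $i$.

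Fix $p^*\in P$ and put $d:=T_1p^*-\Gamma T_1p^*$. Its first component is zero. Apply the force $\varepsilon d_2$ at the middle pin, and no other external load. Condition (4) becomes

$$\sum_{i\in S}\varepsilon^i\,(T_i\alpha_i-\Gamma T_i\bar\alpha_i)=\varepsilon d.\tag{7}$$

If (7) holds for some $S$, then $x_c$ is the first component of $\sum_{i\in S}\varepsilon^iT_i\alpha_i$. Since $\Gamma d=-d$, equation (7) is symmetric in the two halves.

## IV. Physical interpretation

Push one end of a free rigid beam sideways, and its other end accelerates backwards. With a hinge in the middle, the other end accelerates forwards. For a hard limit cell with $y=k=0$, these are the relations $x'=-2x$ and $x'=7x$. A joint limit selects between the two signs, so two different pushes can produce the same outer motion.

Each switch thus doubles the number of states at the middle that leave the free end unaccelerated. Equation (7) asks the halves to find a pair of these states that match. Once the first few switches are settled, the remaining ones pose the same problem at a smaller scale. The next section shows that one transmitted number can settle at most two switches.

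## V. Lower bound for exact solvers

### A. Preliminaries

In both lemmas, $U$ is a nonempty open definable set.

**Lemma 2.** If $(0,\varepsilon_0)\times U$ is partitioned into finitely many definable sets, one of them contains $(0,\varepsilon_1)\times U'$ for some $\varepsilon_1>0$ and some open box $U'$.

*Proof.* For each $u$, some part $X$ contains $(0,1/t)\times\{u\}$ for some integer $t$. Hence $U$ is a countable union of definable sets $\{u:(0,1/t)\times\{u\}\subset X\}$. By Baire's theorem, one of them is not nowhere dense, so it contains a box. ∎

**Lemma 3.** Let $\theta:(0,\varepsilon_0)\times U\to\mathbb R$ be definable. For small $\varepsilon$, one coordinate of $u$ can be set to a definable function of $\varepsilon$ and the other coordinates so that $u\in U$ and $\theta$ depends only on $\varepsilon$. The other coordinates range over an open box that does not depend on $\varepsilon$.

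*Proof.* By Lemma 2 we may pass to a box on which $\theta(\varepsilon,\cdot)$ is $C^1$ and one signed coordinate vector $e$ satisfies $\partial_e\theta\ge|\partial_i\theta|$ for all $i$. Take a closed cube inside it, with centre $u^*$ and half-side $\sigma$.

Let $w\perp e$ with $\|w\|_1<\sigma$. Then $\theta$ is nondecreasing in the direction $w+\sigma e$ and nonincreasing in the direction $w-\sigma e$. Hence

$$\theta(\varepsilon,u^*+w-\sigma e)\le\theta(\varepsilon,u^*)\le\theta(\varepsilon,u^*+w+\sigma e).$$

Choose the least $t\in[-\sigma,\sigma]$ with $\theta(\varepsilon,u^*+w+te)=\theta(\varepsilon,u^*)$. This choice is definable. ∎

### B. The middle joint

Fix a propagation algorithm that returns $x_c$ exactly. Append moves that carry its result across the middle joint. This adds at most one to the traffic of each joint.

We walk down the tree while maintaining a family of inputs. The family is described by:

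- a set $S$ of switches, with largest element $j$;
- a set $W\subset\{j+1,\dots,N\}$ of waiting switches;
- nonempty open definable sets $U_i,\bar U_i\subset P$ for $i\in\{j\}\cup W$, with products $U$ and $\bar U$;
- definable maps $\alpha(\varepsilon,u),\ \bar\alpha(\varepsilon,\bar u)\in P^N$ for $u\in U$ and $\bar u\in\bar U$.

Three invariants hold for all $\varepsilon$ below a positive threshold.

**(I1)** For $i\in\{j\}\cup W$ we have $\alpha_i=u_i$ and $\bar\alpha_i=\bar u_i$. For $i\in S\setminus\{j\}$, both $\alpha_i$ and $\bar\alpha_i$ depend only on $\varepsilon$.

**(I2)** All inputs of the family reach the current node. Every number that has crossed the middle joint depends only on $\varepsilon$.

**(I3)** There is an affine bijection $\psi$, independent of $\varepsilon$, such that $\psi(U_j)=\bar U_j$ and (7) holds whenever $\bar u_j=\psi(u_j)$.

Initially $S=\{1\}$, $W=\{2,\dots,N\}$, $\alpha=u$ and $\bar\alpha=\bar u$. We take

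$$\psi(u_1)=p^*+T_1^{-1}\Gamma T_1(u_1-p^*),$$

and let $U_1$ be a small box around $p^*$.

By (I2), every register on the left is a definable function of $(\varepsilon,u)$. To *shrink* means to lower the threshold, replace $U$ by a box inside it, and replace $\bar U_j$ by $\psi(U_j)$. This preserves the invariants. We describe the nodes that act on the left. Those on the right are symmetric.

Local operations and moves within the half need no action. At a branch, we shrink by Lemma 2 so that the sign is constant.

Now suppose that a number $\theta(\varepsilon,u)$ crosses the middle joint. Shrink so that $\theta(\varepsilon,\cdot)$ is $C^1$ and its gradient vanishes either everywhere or nowhere. In the first case $\theta$ depends only on $\varepsilon$, and we continue. In the second case we call the move *paid*. If $|W|\le1$, the walk stops. Otherwise we take two steps.

*Step 1: make the message constant.* Fix $u_j$ at some $u^\circ\in U_j$. Apply Lemma 3 to $\theta$ as a function of $(u_i)_{i\in W}$. The coordinate that is solved for belongs to one vector $u_i$. Fix the other coordinate of this $u_i$, and all of $\bar u_i$, at constants in their ranges. Delete $i$ from $W$.

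Now $\theta$ depends only on $\varepsilon$. The deleted index will never enter $S$, so it does not affect (7).

*Step 2: restore the match at a smaller scale.* Move $j':=\min W$ from $W$ to $S$. This leaves $T_i$ unchanged for $i\le j$. Choose $u^*\in U_{j'}$ and $\bar u^*\in\bar U_{j'}$, and fix

$$\bar u_j:=\psi(u^\circ)+\varepsilon^{j'-j}\,T_j^{-1}\Gamma\,(T_{j'}u^*-\Gamma T_{j'}\bar u^*).$$

This point lies in the open set $\bar U_j$ for small $\varepsilon$. By (I3), equation (7) for the enlarged $S$ reduces to

$$T_{j'}(u_{j'}-u^*)=\Gamma T_{j'}(\bar u_{j'}-\bar u^*).$$

This relation defines the new $\psi$. Replace $U_{j'}$ by a small box around $u^*$, and $\bar U_{j'}$ by its image. The invariants now hold with $j'$ in place of $j$.

The walk cannot reach a leaf. At a leaf, the output would depend only on $\varepsilon$, by (I2). But by (I1) and (I3), the family contains inputs with

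$$x_c=\mathrm{const}(\varepsilon)+\varepsilon^j(T_ju_j)_1\qquad\text{for every }u_j\in U_j,$$

and this is not constant, because $T_j$ is invertible.

The walk therefore stops. Each completed paid move removes two of the $N-1$ waiting switches, so there were at least $(N-2)/2$ such moves. At least $(N-2)/4$ of them had the same direction.

### C. Extension to the other joints

We now show that a paid move must be supplied through every joint between the constraints and the middle.

Let $m\le i<c$. Let $Y_i(\varepsilon,u)$ list the numbers that have crossed joint $i$ from left to right so far. The dimension of the set $Y_i(\varepsilon,U)$ is constant for small $\varepsilon$, and we call it $\rho_i$. It starts at zero and is never negative. A rightward move across joint $i$ raises it by at most one. Every change of the family in Section V-B passes to a subfamily, and so cannot raise it.

Consider a paid move from the left. The inputs of links $i+1,\dots,c$ depend only on $\varepsilon$, and so does everything they have received from the right half. Hence $\theta=\chi_i(\varepsilon,Y_i)$ for a definable function $\chi_i$.

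For fixed $\varepsilon$, call a value $t$ *exceptional* if, for some $i$, the set

$$\{Y\in Y_i(\varepsilon,U):\chi_i(\varepsilon,Y)=t\}$$

has dimension $\rho_i$. There are finitely many exceptional values, since an interval of them would give some $Y_i(\varepsilon,U)$ dimension $\rho_i+1$. The gradient of $\theta$ vanishes nowhere, so the points $u$ with an exceptional value form a set with empty interior.

Before Step 1, we use Lemma 2 to shrink once more so that $\theta$ avoids these values. Step 1 then confines each $Y_i$ to a fibre of dimension less than $\rho_i$. Thus every completed paid move from the left lowers every $\rho_i$.

It follows that each of the joints $m,\dots,c$ has been crossed at least once for each such move. We treat paid moves from the right in the same way.

### D. Computational complexity

There are $c-m+1>n/4$ such joints on each side. Subtracting the appended move from $(N-2)/4$ proves the following.

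**Theorem 1.** Let $m$ be a positive multiple of 4, and let $n\ge4m$ be even. Consider the rod chain with $m$ joint limits and $0\le R<48$, or with $m$ frictionless contacts and $0\le R<9/2$. For every propagation algorithm that returns $x_c$ exactly on all inputs, there is an input on which at least $n/4$ joints each have traffic at least $m/16-2$. In particular, the algorithm needs $\Omega(m)$ sweeps and $\Omega(nm)$ moves.

Both orders are attained. One run of the articulated body algorithm [23] gives the unconstrained accelerations. The $m$ entries of $Jx-k$ are then sent to one link, which solves (3) using the fixed Delassus matrix. The multipliers are sent back, and a second run gives the solution. The traffic is $2m+O(1)$ per joint.

**Remark 1.** Further joint limits with $k=-1$ are slack in all the solutions used above. A chain with a limit at every joint therefore needs $\Theta(n)$ sweeps and $\Theta(n^2)$ moves. These solutions also have $x_0=0$, so the base may be pinned to the ground.

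**Remark 2.** For joint limits, the theorem holds even with $k=0$. Shifting the acceleration of the central pin of a cell by $-k/2$ turns its bound into external loads on its two rods.

## VI. Extension to finite precision

### A. Problem formulation

The scale $\varepsilon$ in Theorem 1 depends on the algorithm. We now give a bound with explicit precision that needs no definability assumption.

The *ring chain* has $h=1/4$, the inertia of a thin ring of unit diameter. Each link of the left half obeys the hard constraints $v_i\ge k_i$ and $-\omega_i\ge k_i'$. The right half is its mirror image. All inputs lie in $[-1,1]$. Every value of $x_c$ is feasible, since we may set $x_{i-1}=|x_i|+2$ going outwards.

In an *$(r,B)$-algorithm*, each half knows its own inputs and has unlimited computing power. The halves share random bits and exchange $r\ge1$ messages of $B$ bits in alternating directions. A designated half then estimates $x_c$. This includes every solver that makes $r$ alternating sweeps of $B$ bits per joint.

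### B. Selection by reflections

Let $D=\begin{bmatrix}1&0\\1&1\end{bmatrix}$. For zero inputs and $z=(x,y)\ge0$, substitution in (2) shows that a link has two admissible transitions:

- $z\to Dz$, with $(v,-\omega)=(x,0)$ and multipliers $(0,\,y+x/2)$;
- $z\to-Dz$, with $(v,-\omega)=(0,2x)$ and multipliers $(x+2y,\,0)$.

Given $a,a'\in\mathbb R^2$, choose the four inputs of the link so that $a\to a'$ satisfies (2) with both constraints tight and both multipliers zero. By linearity, $z\to a'\pm D(z-a)$ is then admissible whenever $z\ge a$.

We use the $M$ innermost links of each half and number them $1,\dots,M$ towards the middle. Put $w_i=D^{-i}z_i$. Since $D$ is nonnegative, for any $o,o'\in\mathbb R^2$ a link can be made to admit

$$w\to o'\pm(w-o)\qquad\text{for all }w\ge o.\tag{8}$$

With $o'=o$, the link either keeps $w$ or reflects it about $o$. Write $\mathbf 1=(1,1)$.

**Lemma 4.** Let $p_0=0$ and $p_{s-1}-p_s\ge4\varrho\mathbf 1$ for $s=1,\dots,\kappa$. A group of $2\kappa$ links can be given inputs such that $w\to w+p_s$ is admissible for every $s$ and all $\|w\|_\infty\le\varrho$.

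*Proof.* Give the $s$-th pair of links the centres

$$o_1=p_{s-1}-\varrho\mathbf 1,\qquad o_2=o_1-\tfrac12(p_{s-1}-p_s).$$

The two reflections send $w+p_{s-1}$ to $w+p_s$. They are admissible because $w+p_{s-1}\ge o_1$ and $o_1-w-\varrho\mathbf 1\ge o_2$. Reflect in the first $s$ pairs. The state $w+p_s$ is at least every later centre, so the later links can keep it. ∎

Set

$$L=r+3,\quad\kappa=100BL^3,\quad M=2\kappa L,\quad Q=80M^2,\quad Q_t=Q^{L+1-t}.$$

For each *level* $t=1,\dots,L$, draw a table $X_t=(\xi_{t,1},\dots,\xi_{t,\kappa})$ with entries in $\{0,\dots,Q_t-1\}^2$ and an index $s_t\in\{1,\dots,\kappa\}$. All draws are uniform and independent. Put

$$p_{t,s}=\xi_{t,s}-2sQ_t\mathbf 1.$$

Realize level $t$ by Lemma 4 with $\varrho=Q_t/4$. Odd levels go to the left half and even levels to the right half, with smaller $t$ nearer the middle. Unused links lie further out and have zero inputs. The levels beyond $t$ contribute at most $4\kappa Q_t/Q\le Q_t/4$ in each component, so every choice of indices is admissible.

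Let

$$\Theta:=D^{-M}\Gamma D^M=\begin{bmatrix}1&0\\-2M&-1\end{bmatrix},$$

which is its own inverse. Let $\Theta_t$ be the identity for odd $t$ and $-\Theta$ for even $t$. Define

$$e_t:=\sum_{t'\ge t}\Theta_{t'}\,p_{t',s_{t'}}.$$

The innermost left link subtracts $e_1$, using (8) with $o=-4\kappa Q_1\mathbf 1$ and $o'=o-e_1$. The indices $s_t$ then satisfy (4) with $\phi=0$. Consequently

$$x_c=\sum_{t\text{ even}}(p_{t,s_t})_1=\sum_{t\text{ odd}}(p_{t,s_t})_1-(e_1)_1.\tag{9}$$

We reveal $e_1$ to both halves. The value $x_c$ is an integer. The options at level $t$ differ by more than $Q_t$, while deeper levels contribute at most $Q_t/4$. By (9), either half can therefore decode all its own indices from an estimate of $x_c$ with error below $1/2$.

The inputs are multiples of $1/8$ of size $(2Br)^{O(r)}$. Problem (1) is positively homogeneous, so dividing by a power of two brings them into $[-1,1]$. The accuracy needed for decoding becomes $(2Br)^{-O(r)}$.

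### C. Information carried by the sweeps

Fix the random bits of the algorithm. By mirror symmetry, assume that the right half speaks first. Message $\mu_t$ is then sent by the owner of level $t+1$.

Let the answering half send a last message, after an empty message from the other half if necessary. This message has number $t^*\le r+2$ and contains the decoded value of $s_{t^*+1}$. We show that it is correct with probability less than $1/2$.

Write $\mathbf s=(s_1,\dots,s_L)$ and

$$V_t:=(\mathbf s,\ e_{\le t},\ X_{>t},\ \mu_{\le t}).$$

*The law of the next message.* Condition on $\mathbf s$, $e_{\le t}$ and $X_{>t}$. This fixes all selected entries, and the unselected entries of levels up to $t$ remain independent and uniform. Conditioning further on $\mu_{<t}$ imposes one condition on each half's tables separately.

The sender of $\mu_t$ does not own level $t$. Its selected entries at earlier levels $t'$ follow from $s_{t'}$ and $e_{t'}-e_{t'+1}$. The conditional law of $\mu_t$ therefore depends only on

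$$s_{<t},\quad e_{\le t},\quad X_{>t},\quad\mu_{<t}.\tag{10}$$

Extend this rule arbitrarily to arguments that cannot occur. The law of $V_t$ is obtained from that of $V_{t-1}$ by computing $e_t$, discarding $X_t$ and drawing $\mu_t$ by the rule.

*An ideal process.* Define $\tilde V_t$ in the same way, starting from $\tilde V_0=V_0$, but replace $e_t$ by

$$\tilde e_t=\Theta_t(\tilde\xi_t-2s_tQ_t\mathbf 1),$$

where $\tilde\xi_t$ is a fresh uniform entry. By (10), the first $t$ ideal messages do not use any index beyond $s_t$. The last ideal message thus equals $s_{t^*+1}$ with probability at most $1/\kappa$.

*Comparison.* We compare the real and the ideal step, both applied to $\tilde V_{t-1}$. Let $Z$ consist of $\tilde e_{<t}$, $X_{>t}$ and all indices except $s_t$. The table $X_t$ is independent of $Z$, and $s_t$ is independent of $(X_t,Z,\tilde\mu_{<t})$. Since the entries of $X_t$ are independent, mutual information satisfies

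$$I(\xi_{t,s_t};\,s_t,Z,\tilde\mu_{<t})=\frac1\kappa\sum_sI(\xi_{t,s};\,Z,\tilde\mu_{<t})\le\frac1\kappa I(X_t;\,\tilde\mu_{<t}\mid Z)\le\frac{rB}\kappa.$$

By Pinsker's inequality, replacing $\xi_{t,s_t}$ by $\tilde\xi_t$ costs at most $\sqrt{rB/\kappa}\le1/(10L)$ in total variation.

The real step also adds the deeper sum $e_{t+1}$, which is a function of $Z$. Omitting it shifts $\tilde\xi_t$ by the integer vector $\Theta_t^{-1}e_{t+1}$. This costs at most

$$\frac{\|\Theta_t^{-1}e_{t+1}\|_1}{Q_t}\le\frac{(2M+2)\,4\kappa}{Q}\le\frac1{10L}.$$

Applying the same random step to two laws cannot increase their distance. By induction, $V_{t^*}$ and $\tilde V_{t^*}$ are within $1/5$ in total variation. The real success probability is at most $1/\kappa+1/5<1/2$.

### D. Computational complexity

Averaging over the random bits proves the following.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $r,B\ge1$, let $n\ge400B(r+3)^4$ be even, and let $\delta\le(2Br)^{-Cr}$. For every $(r,B)$-algorithm on the ring chain, there are inputs of $O(\log(1/\delta))$ bits each on which its error in $x_c$ exceeds $\delta$ with probability greater than $1/2$.

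Suppose that $B\ge\log(1/\delta)\ge2$ and that $n$ is at least a sufficiently large constant times $B\log^4(1/\delta)$. Taking $r=\lfloor\log(1/\delta)/(C\log(2B^2))\rfloor$ shows that $\Omega(\log(1/\delta)/\log B)$ messages are needed.

This order is optimal for $(r,B)$-algorithms when also $\delta\le1/n$ and $B\ge C'\log^2(1/\delta)$, for a large constant $C'$. To see this, eliminate all variables except $x_c$. The objective becomes $\Phi+\bar\Phi$, with one term known to each half, and the sum is 1-strongly convex. The feasible point of Section VI-A confines the minimizer to an interval of length $n^{O(1)}$, on which both terms have size $n^{O(1)}$.

Divide the current interval into $q=8+\lceil B^{1/3}\rceil$ parts of length $\sigma$. The right half sends $\bar\Phi$ at the grid points with error below $\sigma^2/2$. This fits in $B$ bits while the interval is longer than $\delta$. The left half returns the index of the smallest sum.

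The chosen point is within $2\sigma$ of the minimizer, since otherwise its neighbour would be better by at least $\sigma^2$. Each exchange thus shortens the interval by a factor of $q/4$, and $O(1+\log(1/\delta)/\log B)$ messages suffice.

## VII. Discussion and limitations

*Scope of the model:* Theorem 1 counts the data that must travel along the mechanism. It does not bound the arithmetic of an algorithm that combines distant links directly. Such an algorithm still has to pass $\Omega(m)$ numbers between the two halves, by Section V-B. The theorem assumes determinism and a running time bounded in terms of the mechanism.

*Iterative solvers:* The hard inputs span many orders of magnitude, and the constants are not meaningful at the size of a humanoid. Neither theorem prevents an iterative solver from reaching moderate accuracy quickly on typical inputs.

*The ring chain:* Theorem 2 uses $2n$ hard constraints, which are linearly dependent. We have not proved it for the rod chain or for soft constraints. Its matching upper bound limits the traffic at the middle joint only.

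## VIII. Conclusions and future work

### A. Conclusions

The three-sweep solvers of [1] have no exact counterpart for inequalities. On a chain of identical rods, changing the constraints from equalities to inequalities raises the optimal number of sweeps from $O(1)$ to $\Theta(m)$. It raises the number of transfers between links from $O(n)$ to $\Theta(nm)$. This happens without friction, kinematic loops or redundant constraints, and it persists under stiff quadratic penalties.

### B. Future work

Our upper bound for the rod chain solves a complementarity problem at one link. We do not know whether $O(m)$ sweeps suffice when each link may perform only $O(1)$ arithmetic operations per sweep. We also leave open the randomized version of Theorem 1, and the best dependence on $\delta$ when the Delassus matrix is well conditioned.

## References

[1] A. S. Sathya, H. Bruyninckx, W. Decré and G. Pipeleers, "Efficient constrained dynamics algorithms based on an equivalent LQR formulation using Gauss' principle of least constraint," arXiv:2310.00688, 2023.

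[2] A. S. Sathya, W. Decré and J. Swevers, "PV-OSIMr: A lowest order complexity algorithm for computing the Delassus matrix," arXiv:2310.03676, 2023.

[3] A. S. Sathya and J. Carpentier, "Constrained articulated body dynamics algorithms," HAL hal-04443056, 2024.

[4] A. S. Sathya and J. Carpentier, "Constrained articulated body algorithms for closed-loop mechanisms," HAL hal-04895583, 2025.

[5] D. Baraff, "Fast contact force computation for nonpenetrating rigid bodies," *SIGGRAPH*, 1994.

[6] C. V. Rao, S. J. Wright and J. B. Rawlings, "Application of interior-point methods to model predictive control," *J. Optim. Theory Appl.*, vol. 99, 1998.

[7] A. Bemporad, M. Morari, V. Dua and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, 2002.

[8] D. Baraff, "Issues in computing contact forces for non-penetrating rigid bodies," *Algorithmica*, vol. 10, 1993.

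[9] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, 1980.

[10] D. Grigoriev, "Probabilistic communication complexity over the reals," arXiv:0710.2732, 2007.

[11] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, vol. 3, 1987.

[12] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," *STOC*, 2024.

[13] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NIPS*, 2015.

[14] S. Assadi, N. Karpov and Q. Zhang, "Distributed and streaming linear programming in low dimensions," arXiv:1903.05617, 2019.

[15] T. M. Chan and E. Y. Chen, "Multi-pass geometric algorithms," *Discrete Comput. Geom.*, vol. 37, 2007.

[16] M. Dietzfelbinger, "The linear-array problem in communication complexity resolved," *STOC*, 1997.

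[17] V. Klee and G. J. Minty, "How good is the simplex algorithm?" in *Inequalities III*, 1972.

[18] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, vol. 26, 2001.

[19] V. Kaibel and K. Pashkovich, "Constructing extended formulations from reflection relations," *IPCO*, 2011.

[20] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, 1993.

[21] H. Klauck, A. Nayak, A. Ta-Shma and D. Zuckerman, "Interaction in quantum communication and the complexity of set disjointness," *STOC*, 2001.

[22] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[23] R. Featherstone, *Rigid Body Dynamics Algorithms*. Springer, 2008.
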